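# How Much is Brain Data Worth When the Task is Hard? A Sharp Exchange Law for Low-Degree Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small set of brain recordings replace most of the labels needed to learn a hard task? We study a nonlinear model in which labels and recordings depend on a fixed number of hidden features of a $d$-dimensional isotropic Gaussian input. The task has generative exponent $s\ge3$ and meets an indecomposability condition, which holds for single-index tasks and parities. Every task feature is at least weakly decodable from the recordings. When the number of brain samples $n_B$ lies between $d^{1/2+\eta}$ and $d^{1-\eta}$, we prove that low-degree polynomial learners with $n_T$ task samples have an all-or-nothing transition at
$$n_T\,n_B^{\,s-2}=\alpha_c\,d^{\,s-1},$$
for an explicit constant $\alpha_c$. Above this curve, a linear-time estimator that knows the two response laws learns the task. Below it, no polynomial of degree up to a small power of $d$ asymptotically beats a constant prediction. For these learners, $o(d)$ recordings can be worth $d^{s/2-o(1)}$ labels. Over a polynomial range of prices, the cheapest design spends the fraction $(s-2)/(s-1)$ of its budget on brain data.

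## 1 Introduction

A scaling law says which resource limits a learning system. When training can draw on neural recordings as well as labels, it also sets a price for each resource in terms of the other.

Lewis, Wang, Schwab and Pitkow [1] computed this price for a two-stage ridge estimator in a linear Gaussian model. With any misalignment between brain and task, recordings act like a bounded number of extra labels. The fraction of labels saved then tends to zero, and only a small auxiliary dataset is worth collecting. They leave nonlinear settings for future work.

Nonlinear tasks add an obstacle that linear regression lacks. The labels may determine the relevant features long before any known efficient algorithm can find them. For the parity of $s\ge3$ hidden features, about $d$ labels suffice for exhaustive search, while efficient methods use about $d^{s/2}$ [3]. A brain that solves such a task has already found useful features, so recording it could save computation.

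We determine the size of this saving for low-degree polynomial learners, a standard model of efficient estimation. The setting has Gaussian inputs, a fixed number of features, an indecomposable task of generative exponent at least three, and recordings that weakly encode each task feature. For $n_B$ polynomially between $\sqrt d$ and $d$, brain samples and task samples combine multiplicatively, and our upper and lower bounds agree in the leading constant. The lower bound covers every learner in the class, so the price does not depend on a particular way of using the recordings.

## 2 Related Work

**Brain Distillation.** The exchange rate, the budget question and the protocol of separate brain and task datasets come from [1]. Daniely [4] studies how auxiliary labels from a model brain can make a deep hierarchy learnable. Wu et al. [5] determine when auxiliary data improves scaling laws in linear regression.

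**Scaling Laws for Feature Learning.** Damian et al. [2, 3] introduced the generative exponent and established the task-only rate $d^{s/2}$. Their low-degree lower bounds concern detection. The closest upper bound to ours is by Jones-McCormick, Jagannath and Sen [6]. They show that online SGD, started at correlation $d^{-a}$, learns a single-index model of information exponent $s$ from about $d^{1+2a(s-2)}\log^2d$ samples. This is the exponent in our law. Montanari and Richard [7] found the threshold of message passing for tensor PCA with side information, and our constant comes from a matrix analogue of their recursion. Troiani et al. [8] analyze message passing for multi-index models with sample size proportional to $d$.

**Low-Degree Estimation.** Our lower bound builds on the cumulant method of Schramm and Wein [9] and the dual certificates of Sohn and Wein [10]. Sharp thresholds are known for planted hypergraphs and sparse tensor PCA [11]. Recent work also shows that message passing is optimal among polynomials of growing degree for rank-one matrix estimation [12, 13]. In our problem the noise is not additive, and the two sample sizes grow at different polynomial rates. We handle this with a recursive bound on multiplication operators, in place of a sum over graphs.

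## 3 Problem Setup

**Generative Model.** Fix integers $k\le p$. Let $V\in\mathbb R^{d\times p}$ be a uniformly random matrix with orthonormal columns, and let $U$ be its first $k$ columns. Samples follow
$$x\sim N(0,I_d),\quad z=V^\top x,\quad u=U^\top x,\quad r\sim P_B(\cdot\mid z),\quad y\sim P_T(\cdot\mid u).$$
The learner receives $n_B$ pairs $(x,r)$ and, independently given $V$, $n_T$ pairs $(x,y)$. The laws $P_B,P_T$ stay fixed as $d\to\infty$. Recordings may be nonlinear and noisy, and may mix task features with irrelevant ones.

Define Hermite tensors by $\exp(\tau\cdot u-|\tau|^2/2)=\sum_l \mathrm{He}_l(u)\cdot\tau^{\otimes l}/l!$. The *generative exponent* $s$ is the least $l\ge1$ for which $\mathbb E[\mathrm{He}_l(u)\mid y]$ is not almost surely zero. Put
$$\kappa(y)=\mathbb E[\mathrm{He}_s(u)\mid y],\qquad \psi(r)=\mathbb E[u\mid r].$$
Viewing $\kappa$ as a $k\times k^{s-1}$ matrix, define for $k\times k$ matrices $Q$
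$$\mathcal F(Q)=\frac{\mathbb E[\kappa\,Q^{\otimes(s-1)}\kappa^\top]}{(s-1)!},\qquad \Gamma=\mathbb E[\psi\psi^\top].$$
For $k=1$, $\Gamma$ is the $R^2$ of the best single-trial decoder of the task feature. We assume throughout:

- **(A1) Hard task.** $3\le s<\infty$.
- **(A2) Indecomposable task.** No proper nonzero subspace $\mathcal S\subset\mathbb R^k$ has $\kappa(y)\in\mathcal S^{\otimes s}\oplus(\mathcal S^\perp)^{\otimes s}$ almost surely.
- **(A3) Weak decodability.** $\Gamma\succ0$.

Condition (A2) is automatic when $k=1$. It also holds for the parity $y=\operatorname{sign}(u_1\cdots u_s)$, because the Hessians of $u_1\cdots u_s$ have no common nontrivial invariant subspace when $s\ge3$.

**Evaluation Setup.** Assume $\mathbb Ey^4<\infty$, and that $f^*(x)=\mathbb E[y\mid x,V]$ has mean zero and variance one. A *degree-$D$ learner* outputs a prediction $\hat f(x)$ that is a polynomial of degree at most $D$ in the training inputs. Its coefficients may depend arbitrarily on all labels, all recordings and the test input $x$. No recording is available at test time. The optimal excess error is
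$$\varepsilon_D(n_B,n_T)=\inf_{\hat f}\ \mathbb E\,(\hat f(x)-f^*(x))^2\in[0,1].$$
It is nonincreasing in $D$, $n_B$ and $n_T$.

**Exchange Rate.** Let $n_T^*(n_B)$ be the least $n_T$ with $\varepsilon_D(n_B,n_T)\le1/2$. Adapting [1] to this fixed target error, the value of the recordings is $v_T=n_T^*(0)-n_T^*(n_B)$, and the exchange rate is $\rho=v_T/n_B$.

## 4 Results

**Overview.** The results depend on the brain and the task through $s$ and the constant
$$\alpha_c=\sup\{\alpha:\ Q\succeq\Gamma+\alpha\mathcal F(Q)\text{ for some }Q\succeq0\},$$
which is positive and finite (Appendix, Lemma 1).

**Scaling law.**

**Theorem 1.** *Assume (A1)–(A3), fix $\eta>0$, and let*
$$d^{1/2+\eta}\le n_B\le d^{1-\eta},\qquad(\log d)^s\le D\le d^{\eta/(12s)}.$$

1. *If $\limsup n_Tn_B^{s-2}/d^{s-1}<\alpha_c$, then $\varepsilon_D(n_B,n_T)\to1$.*
2. *If $\liminf n_Tn_B^{s-2}/d^{s-1}>\alpha_c$, then $\varepsilon_D(n_B,n_T)\to0$. Given $P_B$ and $P_T$, any fixed positive excess error is attained with $O((n_B+n_T)d)$ arithmetic operations and one evaluation of $\psi$ or $\kappa$ per sample.*

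When $\Gamma=R^2I$ and $\mathcal F(I)=\mu I$, it suffices to take $Q=tI$ in the definition of $\alpha_c$. Maximizing $(t-R^2)/(\mu t^{s-1})$ gives
$$n_T^*(n_B)\sim\frac{(s-2)^{s-2}}{(s-1)^{s-1}}\cdot\frac d\mu\left(\frac{d}{R^2n_B}\right)^{s-2}.\tag{1}$$
Parity has $\mu=(2/\pi)^s$. The parity of three features therefore becomes learnable at
$$n_Bn_T=\frac{\pi^3}{32R^2}\,d^2 .$$

**The brain matters only through its decodability.** Two recording methods with the same $\Gamma$ have the same threshold. Take the linear recordings $r=H^{*\top}(A^{*\top}x+\eta_\ell)+\eta_r$ of [1], with fixed latent and recording dimensions. Gaussian conditioning gives
$$\Gamma=U^\top A^*(I+\Sigma)^{-1}A^{*\top}U,\qquad\Sigma=\Sigma_\ell+\sigma_r^2(H^*H^{*\top})^{-1}.$$
For $k=1$, $\Sigma=\sigma^2I$ and misalignment $m<1$, this is $R^2=(1-m^2)/(1+\sigma^2)$. Misalignment caps the value of recordings in the linear theory, but in (1) it only rescales $n_B$. For these recordings, a polynomial-time learner reaches the threshold without knowing $P_B$ (Appendix A.5).

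**Value of brain data.** In both corollaries, assume (A1)–(A3) and $(\log d)^s\le D=d^{o(1)}$.

**Corollary 2.** *If $n_B\le\sqrt d$, then $n_T^*(n_B)\ge d^{s/2-o(1)}$. If $d^{1/2+\eta}\le n_B\le d^{1-\eta}$, then $v_T\ge d^{s/2-o(1)}$, $\rho\ge d^{s/2-o(1)}/n_B$, and the fraction of labels saved tends to one.*

An efficient task-only algorithm finds the feature subspace from $O(d^{s/2})$ labels [3]. So the first $\sqrt d$ recordings do not improve on that exponent. In the range of Theorem 1, each doubling of the recordings divides the labels needed by $2^{s-2}$. Yet the recordings alone are useless there, since $\varepsilon_D(n_B,0)\to1$.

**How should a budget be divided?** Let a brain sample cost $c_B$ and a task sample cost $c_T$.

**Corollary 3.** *Suppose $c_B/c_T=d^\gamma$ with $0<\gamma<(s-1)/2$. Every cheapest design with $\varepsilon_D\le1/2$ satisfies*
$$n_B\sim d\left(\frac{(s-2)\alpha_cc_T}{c_B}\right)^{1/(s-1)},\qquad\frac{c_Bn_B}{c_Bn_B+c_Tn_T}\to\frac{s-2}{s-1}.$$

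The limiting share is at least one half. It does not depend on the noise, the alignment or $\gamma$.

## 5 Methods

**Joint Brain–Task Student.** For a feature estimate $W\in\mathbb R^{d\times k}$, define the task score
$$\phi(x,y;W)=\frac{\kappa(y)\,(W^\top)^{\otimes(s-1)}\mathrm{He}_{s-1}(x)}{(s-1)!}\in\mathbb R^k.$$
It is a polynomial in $W^\top x$ and $W^\top W$, homogeneous of degree $s-1$ in $W$. Write $q=n_B/d$. Choose constants with $\alpha_c<\alpha_1<\alpha_1+\alpha_2<\liminf n_Tn_B^{s-2}/d^{s-1}$. We ignore integer rounding.

*Joint Stage.* This stage uses the brain samples $\mathcal B$ and $\alpha_1d/q^{s-2}$ task samples. It reuses them at every step, and preserves independence through a block version of the cavity method [14].

Fix constants $t_*$ and $M>2t_*$, chosen in Appendix A.4. Split the task samples into equal blocks $I_1,\dots,I_M$ and the coordinates into equal blocks $J_1,\dots,J_M$. For $0\le t\le t_*$ and $S\subset\{1,\dots,M\}$ of size $2(t_*-t)$, define $W_t^S\in\mathbb R^{d\times k}$ as follows. Set $W_0^S=0$. For $t\ge1$, the rows in $J_b$ vanish if $b\in S$, and otherwise equal
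$$\frac1d\sum_{i\in\mathcal B}x_{i,J_b}\psi(r_i)^\top+\frac1d\sum_{a\notin S\cup\{b\}}\sum_{i\in I_a}x_{i,J_b}\,\phi\big(x_i,y_i;W_{t-1}^{S\cup\{a,b\}}\big)^\top.\tag{2}$$

*Task Stage.* Start from $\hat U_0=W_{t_*}^\emptyset(q\tilde Q_{t_*})^{-1}$, with $\tilde Q_{t_*}$ defined in (8). Let $j_*=\lceil\log_2\log_2d\rceil$. At steps $j=1,\dots,j_*+1$, use $n^{(j)}=2^{-j}\alpha_2d/q^{s-2}$ fresh task samples to form
$$\hat U_j=\frac1{n^{(j)}}\sum_ix_i\,\phi(x_i,y_i;\hat U_{j-1})^\top\mathcal F(I)^{-1}.\tag{3}$$
Finally, substitute the last iterate for $U$ in a truncated Hermite expansion of $f^*$.

**Derivation sketch.** In units of $q$, the squared correlation with the true features follows $Q\mapsto\Gamma+\alpha\mathcal F(Q)$, where $\alpha=n_Tn_B^{s-2}/d^{s-1}$. Above $\alpha_c$ the iteration diverges, and labels alone finish the job. Below $\alpha_c$ some $Q$ satisfies $Q\succ\Gamma+\alpha\mathcal F(Q)$. We use this $Q$ to bound, by induction on degree, how well polynomials can estimate every tensor power of $V$.

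## 6 Discussion

For the hard tasks studied here, recordings supply a weak hint that labels can amplify. A dataset too small to support any prediction can remove almost all of the labeling cost. The advice to keep brain data a small share of the budget thus depends on the task being computationally easy.

Our lower bound is unconditional for polynomial learners, but it is only evidence about all polynomial-time algorithms. Lattice methods, for example, can beat such predictions in some noiseless problems [15]. We also keep the number of features fixed and the inputs isotropic. The constants at $n_B\asymp\sqrt d$ and $n_B\asymp d$, and tasks that violate (A2), are not covered.

## References

[1] L. Lewis, Z. Wang, D. Schwab, X. Pitkow. How much is brain data worth for machine learning? arXiv:2605.09243.

[2] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

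[3] A. Damian, J. Lee, J. Bruna. The generative leap. arXiv:2506.05500.

[4] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[5] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? arXiv:2609.38011.

[6] T. Jones-McCormick, A. Jagannath, S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849.

[7] A. Montanari, E. Richard. A statistical model for tensor PCA. arXiv:1411.1076.

[8] E. Troiani et al. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

[9] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[10] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[11] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

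[12] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[13] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[14] M. Mézard, A. Montanari. *Information, Physics, and Computation.* Oxford, 2009.

[15] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[16] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

# Appendix

## A Proofs

### A.1 Notation

- $|\cdot|$ is the Euclidean norm of a tensor, and a dot denotes contraction. For constant matrices, $\|\cdot\|$ is the operator norm.
- Constants $c,C>0$ do not depend on $d$, which is taken large.
- For $\theta\in(\mathbb R^p)^{\otimes h}$, we abbreviate $V^{\otimes h}\theta$ to $V\theta$. The columns of $V$ are $v_1,\dots,v_p$.
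- Let $n=n_B+n_T$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ be variables in $(\mathbb R^d)^n$. A tensor-valued polynomial $\Phi=\sum_\beta\Phi_\beta\zeta^\beta$ has Fock norm $\|\Phi\|^2=\sum_\beta\beta!\,|\Phi_\beta|^2$, with inner product $(\cdot,\cdot)$.
- For a formal power series, $\|\Phi\|_e$ is the norm of its part of degree at most $e$. It is zero if $e<0$.
- $N_i=\zeta_i\cdot\nabla_{\zeta_i}$ multiplies a monomial by its degree in $\zeta_i$.

### A.2 General

**Lemma 1.** *We have $\mathcal F(I)\succ0$ and $0<\alpha_c<\infty$. If $0<\alpha<\alpha_c$, some $Q_*\succ0$ satisfies $Q_*\succ\Gamma+\alpha\mathcal F(Q_*)$. If $\alpha>\alpha_c$, the iteration $Q_0=0$, $Q_{t+1}=\Gamma+\alpha\mathcal F(Q_t)$ has $\lambda_{\min}(Q_t)\to\infty$.*

*Proof.* If $\theta^\top\mathcal F(I)\theta=0$ with $\theta\ne0$, then $\kappa\in(\theta^\perp)^{\otimes s}$ almost surely. This contradicts (A2), or $\kappa\neq0$ when $k=1$.

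The map $\mathcal F$ is monotone on positive semidefinite matrices. The choice $Q=2\Gamma$ is feasible for small $\alpha$. For any feasible $Q$, the number $t=\lambda_{\min}(Q)$ satisfies $t\ge\lambda_{\min}(\Gamma)$ and $t\ge c\alpha t^{s-1}$, which bounds $\alpha$. If $\alpha<\alpha_c$, take $Q_*$ feasible for a larger value. The inequality is strict because $\mathcal F(Q_*)\succ0$.

Let $\alpha>\alpha_c$. The $Q_t$ increase, and $\mathcal S=\{\theta:\sup_t\theta^\top Q_t\theta<\infty\}$ is a subspace. It is proper, since otherwise $Q_t$ would converge to a feasible point.

For $\theta\in\mathcal S$, the sequence $\theta^\top\mathcal F(Q_t)\theta$ is bounded. For $t\ge1$ we have $Q_t^{\otimes(s-1)}\succeq c\,Q_t\otimes I^{\otimes(s-2)}$. Hence $\operatorname{tr}(Q_tC_\theta)$ is bounded, where
$$C_\theta=\mathbb E\sum_{w\in[k]^{s-2}}\kappa[\theta,\cdot,w]\,\kappa[\theta,\cdot,w]^\top .$$
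The range of $C_\theta$ therefore lies in $\mathcal S$. So $\kappa$ vanishes whenever one slot is in $\mathcal S$ and another is in $\mathcal S^\perp$, and (A2) forces $\mathcal S=0$. Monotone pointwise divergence of continuous functions on the unit sphere is uniform. ∎

**Lemma 2.** *In (a)–(c), let $\deg\Phi_i<D$ and $\deg G\le D-l$.*

(a) $\|\sum_i\zeta_i\otimes\Phi_i\|^2\le(d+D)\sum_i\|\Phi_i\|^2$.

(b) $\|\sum_i\zeta_i\cdot\Phi_i\|^2\le D\sum_i\|\Phi_i\|^2$.

(c) $\|\zeta_i^{\otimes l}\cdot G\|^2\le\min\{D^l\|G\|^2,\ l!\,\|G\|^2+D^l(G,N_iG)\}$.

(d) *For a matrix polynomial $G$ and a vector polynomial $\Phi$, $\|G\Phi\|\le\|G\otimes\Phi\|$.*

*Proof.* Multiplication by a scalar variable $\zeta_\nu$ is adjoint to $\partial_\nu$. For a set $A$ of scalar variables, let $N_A$ count degree in those variables. By Cauchy–Schwarz,
$$\Big\|\sum_{\nu\in A}\zeta_\nu\Phi_\nu\Big\|^2=\sum_\nu\|\Phi_\nu\|^2+\sum_{\nu,\nu'}(\partial_{\nu'}\Phi_\nu,\partial_\nu\Phi_{\nu'})\le\sum_\nu(\Phi_\nu,(1+N_A)\Phi_\nu).$$
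For (a), take $A=\{(i,j):i\le n\}$ and sum over $j\le d$. For (b), take all variables.

For (c), split $G$ into parts homogeneous in $\zeta_i$, whose images are orthogonal. Apply the inequality $l$ times with $A$ the coordinates of $\zeta_i$. The resulting bound $(G,(N_i+1)\cdots(N_i+l)G)$ implies both claims.

For (d), the Fock norm is the $L^2$ norm under the standard complex Gaussian measure [16], and $|G\Phi|\le|G||\Phi|$ pointwise. ∎

### A.3 Lower Bound

By monotonicity, take $D=\lfloor d^{\eta/(12s)}\rfloor$ and $n_T=\lfloor\alpha d/q^{s-2}\rfloor$ with $0<\alpha<\alpha_c$. Then
$$D^{5s}\sqrt q\to0,\qquad D/(q\sqrt d)\to0,\qquad D^s/\sqrt d\to0.\tag{4}$$

Let $o_i$ be the response, $r_i$ or $y_i$, of sample $i$. Let $\mathcal T$ be the set of task samples. We can write $x_i=Vz_i+Pg_i$ with $P=I-VV^\top$. Here $V$, the pairs $(z_i,o_i)$ and the standard Gaussian vectors $g_i$ are independent. Define symmetric tensors $\kappa_{i,l}$ by
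$$K_i(\tau)=\log\mathbb E[\exp(\tau\cdot z_i)\mid o_i]-\tfrac12|\tau|^2=\sum_{l\ge1}\kappa_{i,l}\cdot\tau^{\otimes l}/l!.$$
We also view $\kappa_{i,l}$ as a $p\times p^{l-1}$ matrix. For brain samples, $\kappa_{i,1}=\mathbb E[z_i\mid r_i]$. For task samples, $\kappa_{i,l}=0$ when $l<s$, and $\kappa_{i,s}$ is $\kappa(y_i)$ padded with zeros.

Let $Q=q\operatorname{diag}(Q_*,LI_{p-k})$, with $Q_*$ from Lemma 1 and $L$ a large constant. For $\theta$ of order $h$, put $|\theta|_Q^2=\theta^\top Q^{\otimes h}\theta$.

**Lemma 3 (Typical responses).** *For some constant $c_0>0$, the following event $\mathcal E$ has probability tending to one.*

(i) *In each dataset, of size $n'$, $\sum_i|\kappa_{i,l}|^2\le n'D^{4l}$ for all $1\le l\le D$.*

(ii) $\max_{i\in\mathcal T}|\kappa_{i,s}|^2\le\sqrt d$.

(iii) $\Xi:=\sum_{i\in\mathcal B}\kappa_{i,1}\kappa_{i,1}^\top+\frac1{(s-1)!}\sum_{i\in\mathcal T}\kappa_{i,s}Q^{\otimes(s-1)}\kappa_{i,s}^\top\preceq(1-2c_0)\,dQ$.

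*Proof.* An $l$-element set has at most $l^l$ ordered partitions. The moment–cumulant formula thus gives $|\kappa_{i,l}|\le\sqrt p+l^l\,\mathbb E[|z_i|^l\mid o_i]$, so $\mathbb E|\kappa_{i,l}|^2\le(Cl^3)^l$. By Markov's inequality, (i) fails with probability at most $2\sum_{l\ge1}(C/D)^l$. Claim (ii) holds because $\kappa(y)$ has all moments and $n_T$ is polynomial in $d$.

By the law of large numbers, $\Xi/n_B$ converges in probability to a matrix that does not depend on $L$. Its upper-left block is $\Gamma+\alpha\mathcal F(Q_*)\prec Q_*$. By Schur complements, for large $L$ the limit is strictly below $\operatorname{diag}(Q_*,LI)=dQ/n_B$. ∎

For the rest of this subsection, condition on responses in $\mathcal E$. The matrix $V$ remains uniform. Put $K=\sum_iK_i(V^\top\zeta_i)$, and define the formal power series in $\zeta$
$$\langle F\rangle=\frac{\mathbb E_V[F\exp K]}{\mathbb E_V[\exp K]}.$$

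**Lemma 4 (Operator bound).** *Let $e\le D$ and $h+e\le2D$. For every $\theta$ of order $h$ and every tensor-valued polynomial $\Phi$,*
$$\|\langle V\theta\rangle\otimes\Phi\|_e\le|\theta|_Q\,\|\Phi\|.$$

*Proof.* Take $\|\Phi\|=1$. We induct on $e$, and for fixed $e$ on $h$. The cases $e<0$ and $h=0$ are immediate. All asymptotic bounds below are uniform in $e,h,\theta,\Phi$.

*Step 1: the contribution of the samples.* Let $\vartheta=\sum_a\mathbf e_a\otimes\vartheta_a$ have order $h'$, with $1\le h'\le h+2$. Define
$$Y_i(\vartheta)=\sum_a\big\langle\partial_aK_i(V^\top\zeta_i)\,V\vartheta_a\big\rangle\otimes\Phi=\sum_{l\ge0}\frac{\zeta_i^{\otimes l}\cdot G_{i,l}}{l!},\qquad G_{i,l}=\langle V(\kappa_{i,l+1}^\top\vartheta)\rangle\otimes\Phi,$$
where $\kappa_{i,l+1}^\top$ acts on the first slot. We claim that
$$\sum_i\|Y_i(\vartheta)\|_{e-1}^2\le(1-c_0)\,d\,|\vartheta|_Q^2.\tag{5}$$

Truncate $G_{i,l}$ at degree $e-1-l$. The tensor $\kappa_{i,l+1}^\top\vartheta$ has order $h'-1+l$, and this order plus that degree is at most $h+e$. The induction hypothesis therefore gives
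$$\|G_{i,l}\|^2\le\vartheta^\top\big(\kappa_{i,l+1}Q^{\otimes l}\kappa_{i,l+1}^\top\otimes Q^{\otimes(h'-1)}\big)\vartheta\le C^{l+1}q^{l-1}|\kappa_{i,l+1}|^2|\vartheta|_Q^2.\tag{6}$$

Call the terms with $l=0$ for brain samples and $l=s-1$ for task samples *leading*. By Lemma 2(c), Lemma 3(i) and (6), the terms with a given $l\ge1$ have $\ell^2$ norm over a dataset at most
$$\sqrt{n'/q}\,(D^5\sqrt q)^l\,|\vartheta|_Q.$$
Sum this over $l\ge1$ for brain samples, where $n'/q=d$. Sum it over $l\ge s$ for task samples, where $n'/q\le\alpha d/q^{s-1}$. By (4), both sums are $o(\sqrt d)|\vartheta|_Q$.

For the leading terms, use the second bound in Lemma 2(c) and the first bound in (6). Their squared norms sum to at most
$$\vartheta^\top(\Xi\otimes Q^{\otimes(h'-1)})\vartheta+D^{s-1}\sum_{i\in\mathcal T}(G_{i,s-1},N_iG_{i,s-1}).$$
The first term is at most $(1-2c_0)d|\vartheta|_Q^2$ by Lemma 3(iii).

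For the second, write $G_{i,s-1}=\sum_{a,w}\kappa_{i,s}[a,w]\,G^{a,w}$ with $w\in[p]^{s-1}$. Here $G^{a,w}$ is the truncation of $\langle V(\mathbf e_w\otimes\vartheta_a)\rangle\otimes\Phi$, and does not depend on $i$. Cauchy–Schwarz, Lemma 3(ii) and $\sum_iN_i\le D$ bound the second term by
$$D^s\sqrt d\sum_{a,w}\|G^{a,w}\|^2\le CD^s\sqrt d\,q^{s-2}|\vartheta|_Q^2=o(d)|\vartheta|_Q^2.$$
Minkowski's inequality now proves (5).

*Step 2: integration by parts.* For smooth $F$, rotation invariance gives
$$(d-1)\,\mathbb E_V[v_aF]=\mathbb E_V\Big[\nabla_{v_a}F-\sum_bv_b\,(v_a\cdot\nabla_{v_b}F)\Big].$$
To see this, apply the rotation field $\sum_b(V_{lb}\partial_{V_{jb}}-V_{jb}\partial_{V_{lb}})$ to $V_{la}F$. The result has mean zero. Summing over $l$ gives coordinate $j$ of the identity.

Apply the identity coefficientwise to $F=V\theta_a\exp K$, and sum over $a$. We obtain
$$(d-1)\langle V\theta\rangle\otimes\Phi=Z_1-Z_2+Z_3-Z_4,$$
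with the following terms.

- $Z_1$ arises when $\nabla_{v_a}$ acts on $V\theta_a$. Up to the order of slots, it is a sum of $h-1$ terms $I_d\otimes\langle V\theta'\rangle\otimes\Phi$, with $\theta'$ a partial trace of $\theta$. Since $|\theta'|_Q\le|Q^{-1}||\theta|_Q$, induction on $h$ gives $\|Z_1\|_e\le CD\sqrt d\,q^{-1}|\theta|_Q$.
- $Z_2$ arises when $\nabla_{v_b}$ acts on $V\theta_a$. It is a sum of $h-1$ copies of $\langle V\theta\rangle\otimes\Phi$, each with two slots exchanged. Hence $\|Z_2\|_e\le(h-1)\|\langle V\theta\rangle\otimes\Phi\|_e$.
- $Z_3=\sum_i\zeta_i\otimes Y_i(\theta)$. Lemma 2(a) and (5) give $\|Z_3\|_e\le\sqrt{(1-c_0)d(d+D)}\,|\theta|_Q$.
- $Z_4=\sum_i\zeta_i\cdot Y_i(I_p\otimes\theta)$, contracted on the second slot. Since $|I_p\otimes\theta|_Q=|Q||\theta|_Q$, Lemma 2(b) and (5) give $\|Z_4\|_e\le Cq\sqrt{dD}\,|\theta|_Q$.

By (4),
$$(d-h)\,\|\langle V\theta\rangle\otimes\Phi\|_e\le\big(\sqrt{1-c_0}+o(1)\big)\,d\,|\theta|_Q.$$
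Since $h\le2D=o(d)$, the induction closes. ∎

**Lemma 5 (Correlation bound).** *Let $\theta$ have order at most $D$. Let $F$ be a tensor-valued polynomial of degree at most $D$ in $X=(x_1,\dots,x_n)$. Then*
$$|\mathbb E[F(X)\cdot V\theta]|\le2|\theta|_Q\,(\mathbb E|F(X)|^2)^{1/2}.$$

*Proof.* We have $\mathbb E[\exp(\zeta\cdot X)\mid V]=\exp(|\zeta|^2/2+K)$. So for any polynomial $\Psi(V,\zeta)$,
$$\mathbb E[\Psi(V,\zeta)\exp(\zeta\cdot X)]=\langle\Psi\rangle\,\mathbb E\exp(\zeta\cdot X).$$
Comparing coefficients shows that, for every polynomial $f$,
$$\mathbb E[\Psi(V,\nabla)f(X)]=\mathbb E[\langle\Psi\rangle(\nabla)f(X)].\tag{7}$$

Only derivatives orthogonal to $V$ can be integrated by parts against Gaussian noise, so we convert to those. For $\Psi(\zeta)$ of degree at most $D$, let $\mathcal L\Psi$ be the degree-$D$ truncation of $\langle\Psi(P\zeta_1,\dots,P\zeta_n)\rangle$. Taylor's formula gives, up to degree $D$,
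$$(\mathcal L-I)\Psi=\sum_{l=1}^D\frac{(-1)^l}{l!}\sum_{\mathbf i\in[n]^l}(\zeta_{i_1}\otimes\dots\otimes\zeta_{i_l})\cdot G_l\nabla_{\mathbf i}\Psi,$$
where $G_l=\langle(VV^\top)^{\otimes l}\rangle$ and $\nabla_{\mathbf i}=\nabla_{\zeta_{i_1}}\otimes\dots\otimes\nabla_{\zeta_{i_l}}$.

Up to the order of slots, $G_l=\langle V(I_p^{\otimes l})\rangle$, and $|I_p^{\otimes l}|_Q=|Q|^l$. Let $\Phi$ be a vector polynomial. Consider homogeneous parts $G_l^{(a)}$ and $\Phi^{(b)}$ with $a+b\le D-l$. Lemmas 2(d) and 4 give
$$\|G_l^{(a)}\Phi^{(b)}\|\le\|G_l\otimes\Phi^{(b)}\|_{D-l}\le|Q|^l\|\Phi\|.$$
There are at most $D^2$ such pairs, so $\|G_l\Phi\|_{D-l}\le D^2|Q|^l\|\Phi\|$. Now apply Lemma 2(b) $l$ times and use $\sum_{\mathbf i}\|\nabla_{\mathbf i}\Psi\|^2\le D^l\|\Psi\|^2$. This yields
$$\|(\mathcal L-I)\Psi\|\le\sum_{l\ge1}D^{l+2}|Q|^l\|\Psi\|\le\tfrac12\|\Psi\|.$$

Thus $\mathcal L$ is invertible. Choose $\Psi$ so that $\mathcal L\Psi$ is the degree-$D$ truncation of $\langle V\theta\rangle$. Lemma 4 with $\Phi=1$ gives $\|\Psi\|\le2|\theta|_Q$. Use (7) twice, then $\nabla_{g_i}=P\nabla_{x_i}$ and Gaussian integration by parts:
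$$\mathbb E[F\cdot V\theta]=\mathbb E[\Psi(P\nabla)\cdot F]=\mathbb E\Big[F\cdot\sum_\beta\Psi_\beta\mathrm{He}_\beta(g)\Big].$$
The Hermite sum has $L^2$ norm $\|\Psi\|$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 1(1).** Expand in the test input, with symmetric coefficients:
$$f^*(x)=\sum_{l\ge1}(Vc_l)\cdot\mathrm{He}_l(x),\qquad\hat f(x)=\sum_{l\ge0}F_l(X)\cdot\mathrm{He}_l(x).$$
The $c_l$ do not depend on $d$, and $\sum_ll!|c_l|^2=1$. Each $F_l$ has degree at most $D$. We have $\mathbb E[\hat ff^*]=\sum_ll!\,\mathbb E[F_l\cdot Vc_l]$. Using Lemma 5 for $l\le D$ and Cauchy–Schwarz for $l>D$,
$$(\mathbb E[\hat ff^*])^2\le\Big(4\|Q\|+\sum_{l>D}l!|c_l|^2\Big)\mathbb E\hat f^2=o(1)\,\mathbb E\hat f^2.$$
So the conditional error is at least $1-o(1)$, uniformly on $\mathcal E$. Lemma 3 completes the proof. ∎

### A.4 Upper Bound

We write "w.o.p." for "with probability at least $1-\exp(-d^c)$". We use two standard facts.

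**(C1)** Let $\xi_1,\dots,\xi_N$ be i.i.d. with $\|\xi_1\|_{L^j}\le Cj^C$ for all $j\ge2$. For each fixed $\epsilon>0$, w.o.p. $|\sum_i(\xi_i-\mathbb E\xi_i)|\le d^\epsilon\sqrt N$. This follows from the Marcinkiewicz–Zygmund and Markov inequalities. It applies to products of fixed-degree Gaussian polynomials and their conditional expectations.

**(C2)** A matrix with $d'\ge cd$ independent $N(0,\Sigma)$ rows of fixed dimension has Gram matrix $d'(\Sigma+O(d^{-1/4}\|\Sigma\|))$ w.o.p.

Since $V$ is an orthonormalized Gaussian matrix, (C2) gives $V_{J_b}^\top V_{J_b}=I/M+O(d^{-1/4})$ for all $b$, w.o.p. We condition on such a $V$.

**Lemma 6 (Score moments).** *For fixed $W$ and a task sample,*
$$\mathbb E[x\phi^\top]=U\mathcal F(U^\top W),\qquad\mathbb E[\phi\phi^\top]=\mathcal F(W^\top W)+O(\|U^\top W\|\,\|W\|^{2s-3}).$$

*Proof.* The tensor $x\otimes\mathrm{He}_{s-1}(x)$ equals $\mathrm{He}_s(x)$ plus terms linear in $\mathrm{He}_{s-2}(x)$. The latter have mean zero given $y$, because $1\le s-2<s$. Also $\mathbb E[\mathrm{He}_s(x)\mid y]=U^{\otimes s}\kappa(y)$. This proves the first identity.

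If $U^\top W=0$, then $W^\top x$ is independent of $y$, and Hermite orthogonality gives the second identity exactly. In general, replacing $W$ by $W-UU^\top W$ changes both sides by the stated error. ∎

Let $\pi_t=1-2(t_*-t)/M$ and $\tilde Q_0=0$, and define
$$\Delta_t=\Gamma+\alpha_1(\pi_t-1/M)\mathcal F(\tilde Q_{t-1}),\qquad\tilde Q_t=\pi_t\Delta_t.\tag{8}$$

**Lemma 7 (Joint stage).** *W.o.p., for all $t$ and $S$, both $U^\top W_t^S$ and $(W_t^S)^\top W_t^S$ equal $q(\tilde Q_t+O(d^{-c}))$.*

*Proof.* By induction, $W_t^S$ uses no task sample in $I_a$ and no input coordinate in $J_a$, for any $a\in S$. Its rows in those coordinate blocks vanish.

Assume the claim at $t-1$, and fix $S$ and $b\notin S$. Write the block (2) as $d^{-1}\sum_ix_{i,J_b}\xi_i^\top$. For each $a$, the samples in $I_a$ are independent of the matrix used in their scores. Condition on that matrix, and apply Lemma 6 and (C1). Apply (C1) to the brain samples as well, using $\mathbb E[x\psi^\top]=V\,\mathbb E[z\psi^\top]$ and $\mathbb E[u\psi^\top]=\Gamma$. Since $|I_a|q^{s-1}=\alpha_1n_B/M$, all fluctuations are $O(d^\epsilon\sqrt{n_B})$. Hence
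$$\sum_i\xi_i\xi_i^\top=n_B(\Delta_t+O(d^{-c})),\qquad U_{J_b}^\top\sum_ix_{i,J_b}\xi_i^\top=\frac{n_B}M(\Delta_t+O(d^{-c})),$$
and $V_{J_b}^\top\sum_ix_{i,J_b}\xi_i^\top=O(n_B)$. Summing over the $\pi_tM$ blocks gives the claim for $U^\top W_t^S$.

For the Gram matrix, split $x_{i,J_b}$ into its projection on the column space of $V_{J_b}$ and the orthogonal remainder. The projections contribute $O(q^2)$. The remainders are independent standard Gaussians of dimension $d/M-p$. They are independent of all responses and all coordinates outside $J_b$, and hence of all the $\xi_i$. By (C2), they contribute $(q/M)(\Delta_t+O(d^{-c}))$. Sum over $b$. ∎

**Lemma 8 (Task stage).** *For suitable constants $t_*,M$, the last iterate $\hat U$ of (3) satisfies $\|\hat U-U\|=O(d^{-c})$ w.o.p.*

*Proof.* Put $\omega_j=q\|\hat U_j\|^2$ and $\delta_j=\|U^\top\hat U_j-I\|$. If $\omega_{j-1},\delta_{j-1}\le1$, then w.o.p.
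$$\delta_j\le C\delta_{j-1}+d^{-c},\qquad q\,\|(I-UU^\top)\hat U_j\|^2\le C_12^j\omega_{j-1}^{s-1},\tag{9}$$
where $C_1\ge1$ does not depend on $t_*$ or $M$.

The first bound follows from Lemma 6 and (C1), since the fluctuation is $O(d^\epsilon\sqrt{2^j/n_B})$. For the second, split $(I-UU^\top)x_i$ into its part in the column space of $(U,\hat U_{j-1})$ and the remainder. The first part has dimension at most $k$, and its contribution has mean zero by Lemma 6, so (C1) applies. The remainder is independent of the scores, so (C2) applies. The total squared norm is at most $Cd\|\hat U_{j-1}\|^{2(s-1)}/n^{(j)}$, which gives (9).

By Lemma 1, we can choose $t_*$ and then $M$ so that $\tilde Q_{t_*}\succ16C_1I$. Lemma 7 then gives $\delta_0=O(d^{-c})$ and $\omega_0\le1/(16C_1)$.

We proceed by induction on $j$. There are $O(\log\log d)$ steps, so $\delta_j$ stays polynomially small. Hence $\omega_j\le2q+C_12^j\omega_{j-1}^2$. Since $2^jq\to0$ uniformly over the steps, this gives
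$$\omega_j\le\max\{4q,\ 2^{-2^j-j-3}/C_1\}.$$
In particular $\omega_{j_*}\le4q$. One more use of (9) gives $\|(I-UU^\top)\hat U\|^2=O(q\log d)$. ∎

**Proof of Theorem 1(2).** Each update turns degree $h$ into degree at most $(s-1)h+s$. So $\hat U$ has degree $O((s-1)^{j_*})=O((\log d)^{s-2})$ in the training inputs.

Let $Z$ be $d$ plus the largest of the $|x_i|$, $|\psi(r_i)|$ and $|\kappa(y_i)|$ among the samples used. The updates give $\|\hat U\|\le Z^{\operatorname{polylog}d}$, and $\mathbb EZ^j\le(dj)^{Cj}$. Every fixed moment of $\|\hat U\|$ is therefore at most $\exp(\operatorname{polylog}d)$. With Lemma 8 and Cauchy–Schwarz on the failure event, $\|\hat U-U\|\to0$ in every fixed $L^j$.

View the $c_l$ as tensors over $\mathbb R^k$. For fixed $l_0$, set $\hat f(x)=\sum_{l\le l_0}(\hat U^{\otimes l}c_l)\cdot\mathrm{He}_l(x)$. Its degree is at most $(\log d)^s$, and its error is
$$\sum_{l\le l_0}l!\,\mathbb E|(\hat U^{\otimes l}-U^{\otimes l})c_l|^2+\sum_{l>l_0}l!|c_l|^2.$$
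The first sum tends to zero, and the second is arbitrarily small for large $l_0$. The joint stage makes a constant number of passes over its data, and the task stage makes one. This gives the operation count. ∎

### A.5 Unknown Linear Recordings

Suppose the recordings are linear Gaussian, of fixed dimension, with unknown parameters. Assume the condition of Theorem 1(2), and that $P_T$ is known. We may discard all but $d^s$ labels.

Here $\psi(r)=\Theta r$. The estimator depends on $P_B$ only through $\Theta$, $\tilde Q_{t_*}^{-1}$, $t_*$, $M$ and the sample counts of the two stages. Run it for all sample counts, all $t_*,M\le\log\log\log d$, and all matrices with entries in $d^{-1}\mathbb Z\cap[-\log d,\log d]$. There are polynomially many runs.

One run has the correct integers and matrices within $O(1/d)$ of the correct ones. This perturbation is absorbed by the error terms in Lemmas 7 and 8. Among runs with $\|\hat U\|\le2$, select by the median-of-means test error on $d=o(n_T)$ held-out labels. The losses have bounded variance because $\mathbb Ey^4<\infty$. So all estimates are accurate to $o(1)$ with probability tending to one. The selected predictor therefore attains any prescribed positive excess error with probability tending to one.

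### A.6 Value and Budget

**Proof of Corollary 2.** Theorem 1 gives $n_T^*(n_B)\sim\alpha_cd^{s-1}/n_B^{s-2}$ in its range. For $n_B\le d^{1/2+\eta}$, monotonicity then gives $n_T^*(n_B)\ge c\,d^{s/2-\eta(s-2)}$. Letting $\eta$ be arbitrarily small proves the first claim. For fixed $\eta$ and $n_B\ge d^{1/2+\eta}$, we have $n_T^*(n_B)=O(d^{s/2-\eta(s-2)})=o(n_T^*(0))$. The other claims follow. ∎

**Proof of Corollary 3.** In units of $c_T$, the least cost with $n_B$ recordings is $d^\gamma n_B+n_T^*(n_B)$. In the range of Theorem 1, it equals
$$d^\gamma n_B+(1+o(1))\,\alpha_cd^{s-1}/n_B^{s-2}.$$
The error is uniform, since the theorem holds along every sequence. This expression is asymptotically minimized only when the first term is asymptotic to $s-2$ times the second. That gives the stated $n_B$ and budget share.

The resulting cost has exponent $1+\gamma(s-2)/(s-1)$, which is below both $s/2$ and $1+\gamma$. Designs with $n_B<d^{1/2+\eta}$ cost at least $c\,d^{s/2-\eta(s-2)}$. Designs with $n_B>d^{1-\eta}$ cost at least $d^{1+\gamma-\eta}$. For small $\eta$ both are more expensive, and the stated $n_B$ lies within the range of Theorem 1. ∎
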